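# Generalized solutions of convex Borel vector optimization problems and order continuity of the objective space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex Borel mapping, defined on a bounded closed convex subset of a reflexive space, with values in the dual $Y$ of a separable Banach lattice under the weak-∗ topology. We prove that all such problems have generalized efficient solutions if and only if the norm of $Y$ is order continuous. In that case the lower semicontinuous envelopes of the weighted sums describe these solutions, and each weight in a dense set yields one of them. The same positive results hold in duals of separable C∗-algebras. In every remaining lattice of the above kind we construct a positive convex Borel mapping which is $(\Lambda,\sigma\times\tau)$-lower semicontinuous and has no minimizing sequence. The construction also works for a non-lattice cone with norm-compact order intervals.

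## 1. Introduction

This paper determines how far the existence theory of Kogut, Manzo and Nechay [5] extends for convex Borel problems in dual Banach lattices. They study the problem

$$\text{Realize }\ \operatorname{Inf}^{\Lambda,\tau}_{x\in X_\partial} f(x),\tag{1.1}$$

where $f$ takes values in $Y=V^*$, ordered by a dual cone $\Lambda=K^*$. The infimum consists of the minimal points of the weak-∗ closure of $f(X_\partial)$. Their main result [5, Theorem 4] obtains generalized solutions from weighted sums, provided $K$ has non-empty algebraic interior. This excludes the natural cones of $L^p(0,1)$ for $1<p\le\infty$, of $\ell^1=c_0^*$, of the measures $C_0(\Omega)^*$ on an open set $\Omega\subset\mathbb R^d$, and of the trace class.

The difficulty is that the infimum is defined by a closure, whereas generalized solutions are defined by sequences. Convexity alone does not remove it. Ostrovskii showed that the dual of every non-reflexive separable space contains a convex set whose weak-∗ sequential closure is not weak-∗ closed; see [10] for this result, its transfinite refinements and its history. Gao, Leung and Xanthos [4, Proposition 4.3] proved a lattice analogue: the corresponding approximation by bounded nets holds for all convex sets only when both the lattice and its dual are order continuous. For a dual lattice this again means reflexivity. Related closedness questions are treated in [1, 12].

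We show that epigraphs of convex *Borel* mappings obey a different rule. Among duals of separable lattices, sequences always suffice exactly when the norm of $Y$ is order continuous. This includes $\ell^1$ and spaces of measures. The proof rests on an a priori estimate, obtained by combining $N$ convexity inequalities, each of which omits one of $N$ given values of $f$.

The examples mark the limits of this result.

- Without order continuity, as in $\ell^\infty$ or $L^\infty(0,1)$, there may be no generalized solution, even for a positive convex Borel $(\Lambda,\sigma\times\tau)$-lower semicontinuous mapping. Thus the existence theorem [5, Theorem 1] needs a further hypothesis; see Remarks 1 and 2.
- Outside lattices, even norm-compactness of order intervals is insufficient.
- In $\ell^1$, neither measurability nor convexity can be dropped.
- In $\ell^2$, a strictly positive weight may yield no generalized solution.

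Several ingredients are borrowed. Lemma 1 adapts the category argument for automatic continuity of convex functions (cf. [8]). Komlós-type arguments were applied to weak-∗ closures in [1]. The density of weights follows the Bishop–Phelps pattern [11]. Double sequences with an inaccessible iterated limit go back to von Neumann and Mazurkiewicz.

## 2. Notation and Preliminaries

Let $X$ be a real reflexive Banach space with weak topology $\sigma$. Let $X_\partial\subset X$ be non-empty, bounded, closed and convex. Let $V$ be a real separable Banach space and $K\subset V$ a closed convex pointed cone with $K-K=V$. The space $Y=V^*$, with unit ball $B_Y$, carries the weak-∗ topology $\tau$ and the order $\le$ given by $\Lambda=K^*$. Every $\tau$-convergent sequence is bounded, and every bounded sequence has a $\tau$-convergent subsequence.

Since $K$ is closed and generating, there is $\kappa$ such that each $v\in V$ can be written as $k-k'$ with $k,k'\in K$ and $\|k\|+\|k'\|\le\kappa\|v\|$. Consequently,

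$$a\le y\le b\quad\Longrightarrow\quad\|y\|\le\kappa\max(\|a\|,\|b\|).\tag{2.1}$$

In particular, $\Lambda$ is pointed. It is also Daniell for $\tau$, that is, decreasing nets bounded below $\tau$-converge to their infima. Put

$$K^\sharp=\{\lambda\in K:\langle y,\lambda\rangle>0\ \text{ for all }y\in\Lambda\setminus\{0\}\}.$$

Fix a dense sequence $(\lambda_i)$ in $K$. Then $\sum 2^{-i}\lambda_i/(1+\|\lambda_i\|)\in K^\sharp$ and $K+K^\sharp\subset K^\sharp$, so $K^\sharp$ is dense in $K$.

For $f:X_\partial\to Y$ and $\lambda\in V$, write $f_\lambda=\langle f(\cdot),\lambda\rangle$. Let $\operatorname{sc}^-f_\lambda$ be its greatest $\sigma$-lower semicontinuous minorant. Let $L(f,x)$ be the set of $\tau$-limits in $Y$ of sequences $f(x_k)$ with $x_k\in X_\partial$ and $x_k\xrightarrow{\sigma}x$.

**Definition 1** (see [5]). The efficient infimum $\operatorname{Inf}f$ is the set of minimal elements of $\operatorname{cl}_\tau f(X_\partial)$. A sequence $(x_k)$ is *minimizing* if $f(x_k)$ $\tau$-converges to an element of $\operatorname{Inf}f$. The sets of *efficient* and *generalized* solutions of (1.1) are

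$$\operatorname{Eff}f=\{x:f(x)\in\operatorname{Inf}f\},\qquad \operatorname{GenEff}f=\{x:L(f,x)\cap\operatorname{Inf}f\ne\emptyset\}.$$

**Definition 2** (see [5]). The mapping $f$ is *$(\Lambda,\sigma\times\tau)$-lower semicontinuous* if $f(x)\in\operatorname{Inf}f$ for $x\in\operatorname{GenEff}f$, and $f(x)$ is minimal in $\operatorname{cl}_\tau L(f,x)$ for all other $x\in X_\partial$.

*Remark 1.* In [5] the symbol $-\infty_\Lambda$ is adjoined to lower unbounded cluster sets. Our counterexamples take values in $\Lambda$, and we do not assign this symbol to a positive sequence merely because it has no cluster point. Otherwise the function equal to $1/x$ on $(0,2]$ and to $1$ at $0$ would not be lower semicontinuous, contrary to [5, Remark 3].

**Definition 3.** The mapping $f$, and the problem (1.1), are called *convex Borel* if $f_\lambda$ is convex and Borel measurable in the norm topology for every $\lambda\in K$.

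Such a mapping satisfies the convexity inequality for the order $\le$. The function $\|f(\cdot)\|$ is Borel, since $V$ is separable.

The positive results require one of two hypotheses.

**(A)** $V$ is a Banach lattice with positive cone $K$, and the norm of $Y$ is order continuous: $y_\alpha\downarrow0$ implies $\|y_\alpha\|\to0$.

**(B)** $V$ is the self-adjoint part of a separable C∗-algebra, with positive cone $K$.

We use the following known facts.

- **(F1)** An order continuous Banach lattice with a weak unit is order isometric to a Banach function space which is a continuously embedded ideal of $L^1(P)$, for some probability measure $P$ [7, Theorem 1.b.14]. In that space, dominated almost everywhere convergence implies norm convergence.
- **(F2)** A bounded sequence in $L^1(P)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function [6].
- **(F3)** A Banach lattice which is not order continuous contains an order bounded disjoint positive sequence whose norms are bounded away from zero [9, Theorem 2.4.2].

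## 3. Convex Borel mappings and the envelopes of their weighted sums

A convex Borel mapping may be unbounded near a point, and $X_\partial$ may have empty interior. The next lemma provides a substitute for a point of continuity. We write $\operatorname{co}_{\mathbb Q}D$ for the set of rational convex combinations of elements of $D$.

**Lemma 1.** *Let $f$ be convex Borel and let $D=\{d_1,d_2,\dots\}\subset X_\partial$. There are $x_0\in X_\partial$, $m\in\mathbb N$ and $M>0$ such that*

$$\|f(x_0)\|\le M,\qquad \Big\|f\Big(\frac{mx_0+u}{m+1}\Big)\Big\|\le M\quad\text{for all }u\in\operatorname{co}_{\mathbb Q}D.$$

*Proof.* Consider the complete metric space $S=\{s\in\ell^1:s\ge0,\ \sum s_n=1\}$ and the continuous affine map $\pi(s)=\sum s_nd_n$ of $S$ into $X_\partial$. For some $M$, the Borel set $G=\{s:\|f(\pi(s))\|\le M\}$ is non-meagre. By the Baire property there is an open ball $U=B(s^0,2r)$ of $S$ such that $Z=U\setminus G$ is meagre. Choose $m$ with $t=1/(m+1)<r/2$.

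For a finitely supported rational $q\in S$, put $h_q(s)=(1-t)s+tq$. Then $\|h_q(s)-s\|<r$. Moreover, $h_q$ maps the dense open set $\{s:s_n>0\text{ on }\operatorname{supp}q\}$ homeomorphically onto the open set $\{s:s_n>tq_n\text{ on }\operatorname{supp}q\}$. Hence $h_q^{-1}(Z)$ is meagre.

Choose $s\in B(s^0,r)$ outside $Z$ and outside the countably many sets $h_q^{-1}(Z)$. Then $s$ and all $h_q(s)$ lie in $G$, so $x_0=\pi(s)$ is as required. ∎

With these data, put

$$c(u)=(m+1)f\Big(\frac{mx_0+u}{m+1}\Big),\qquad C=(m+1)M.$$

Thus $\|c(u)\|\le C$ on $\operatorname{co}_{\mathbb Q}D$. For $v_1,\dots,v_N\in\operatorname{co}_{\mathbb Q}D$, let

$$z=\frac{mx_0+v_1+\dots+v_N}{m+N}.\tag{3.1}$$

Grouping $x_0$ with $v_i$ and using convexity, we obtain

$$(m+N)f(z)\le c(v_i)+\sum_{j\ne i}f(v_j),\qquad i=1,\dots,N.\tag{3.2}$$

**Lemma 2.** *If $f$ is convex Borel, then $f(X_\partial)\subset\Lambda+\beta B_Y$ for some $\beta>0$.*

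*Proof.* Otherwise there are $d_n\in X_\partial$ with $\operatorname{dist}(f(d_n),\Lambda)\to\infty$. Apply Lemma 1 to these points. Convexity gives $f(d_n)\ge c(d_n)-mf(x_0)$. The right-hand side is bounded in norm, a contradiction. ∎

The next estimate is the central step. Its bound does not involve $\sup_k\|f(u_k)\|$.

**Lemma 3.** *Assume (A) or (B), and let $f,D,C,\beta$ be as above. Suppose that $u_k\in D$, $\|u_k-x\|\to0$ and $f(u_k)\xrightarrow{\tau}\eta$. Then there are $z_N\in X_\partial$ such that*

$$\|z_N-x\|\to0,\qquad \limsup_{N}f_\lambda(z_N)\le\langle\eta,\lambda\rangle\quad\text{for all }\lambda\in K,\tag{3.3}$$

$$\|f(z_N)\|\le\|\eta\|+2(\beta+C+1)\quad\text{for all }N.\tag{3.4}$$

*Proof.* We define $z_N$ by (3.1), with $v_1,\dots,v_N\in\operatorname{co}_{\mathbb Q}\{u_k:k\ge N\}$. By convexity, every such choice satisfies (3.3). It remains to arrange (3.4).

*Case (A).* Put $p_k=f(u_k)^+$. By Lemma 2, $\|f(u)^-\|\le\beta$ for all $u\in X_\partial$. After passing to a subsequence, $p_k\xrightarrow{\tau}\zeta\in\Lambda$, where $\|\zeta\|\le\|\eta\|+\beta$.

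Choose a non-zero $w\ge\zeta+\sum2^{-k}p_k$, and represent the closed ideal generated by $w$ as in (F1). By (F2), after passing to a further subsequence, the Cesàro means of $(p_k)$ converge almost everywhere to some $g$. The means

$$\bar p_n=(p_{n+1}+\dots+p_{2n})/n$$

then converge to $g$ almost everywhere and to $\zeta$ in $\tau$.

For each $l\in\mathbb N$, (F1) gives $\bar p_n\wedge lw\to g\wedge lw$ in norm. Since $\bar p_n\wedge lw\le\bar p_n$ and $\Lambda$ is $\tau$-closed, $g\wedge lw\le\zeta$. As $g$ vanishes where $w$ does, $g\le\zeta$.

Hence $b_n=(\bar p_n-\zeta)^+$ tends to zero almost everywhere. By (F1), $\|b_i\wedge b_n\|\to0$ for each fixed $i$. We can therefore choose $N\le n_1<\dots<n_N$ with

$$\|b_{n_i}\wedge b_{n_j}\|\le1/N\qquad(i\ne j).$$

Let $v_j$ be the mean of $u_{n_j+1},\dots,u_{2n_j}$, so that $f(v_j)\le\zeta+b_{n_j}$. Omitting the largest term at each point shows that

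$$\bigwedge_i\sum_{j\ne i}b_{n_j}\le\sum_{i<j}b_{n_i}\wedge b_{n_j}.$$

Taking the infimum over $i$ in (3.2), we get

$$(m+N)f(z_N)\le\sum_i|c(v_i)|+N\zeta+\sum_{i<j}b_{n_i}\wedge b_{n_j}.$$

Thus $\|f(z_N)^+\|\le C+\|\zeta\|+1$. Together with $\|f(z_N)^-\|\le\beta$, this gives (3.4).

*Case (B).* Let $(e_n)$ be an increasing approximate unit of positive contractions, and put $e_0=0$. The limit $\varphi(y)=\lim\langle y,e_n\rangle$ exists for all $y\in Y=\Lambda-\Lambda$. We have $\|\varphi\|\le1$, and $\varphi(y)=\|y\|$ on $\Lambda$.

The sequence $g_k=f(u_k)-\eta$ is $\tau$-null. Starting from $n_0=0$, choose alternately $k_j\ge N$ and $n_j>n_{j-1}$ so that

$$|\langle g_{k_j},e_{n_i}\rangle|\le1/N\quad(i<j),\qquad |\varphi(g_{k_j})-\langle g_{k_j},e_n\rangle|\le1/N\quad(n\ge n_j).$$

Define functionals on $Y$ by $\varphi_i=e_{n_i}-e_{n_{i-1}}$ for $1\le i<N$, and $\varphi_N=\varphi-e_{n_{N-1}}$. They are positive, have norm at most $2$, and sum to $\varphi$. Also $|\varphi_i(g_{k_j})|\le2/N$ for $i\ne j$.

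Take $v_j=u_{k_j}$, apply $\varphi_i$ to the $i$-th inequality in (3.2), and add. This gives

$$(m+N)\varphi(f(z_N))\le2NC+(N-1)\varphi(\eta)+2(N-1).$$

By Lemma 2, $\|f(z_N)\|\le\varphi(f(z_N))+2\beta$, and (3.4) follows. ∎

We can now show that a single sequence serves all the scalar envelopes at once.

**Theorem 1.** *Assume (A) or (B), and let $f$ be convex Borel. For $x\in X_\partial$ and $\xi\in Y$ the following are equivalent:*

*(i) $\operatorname{sc}^-f_\lambda(x)\le\langle\xi,\lambda\rangle$ for every $\lambda\in K$;*

*(ii) there are $x_k\in X_\partial$ and $\eta\le\xi$ such that $\|x_k-x\|\to0$ and $f(x_k)\xrightarrow{\tau}\eta$.*

*Proof.* Clearly (ii) implies (i). Let $E$ be the set of pairs $(x,\xi)$ satisfying (ii). It contains the epigraph of $f$.

*Step 1. The set $E$ is convex.* Let $(x_k)$ and $(x_k')$ correspond to two points of $E$, and let $0\le\theta\le1$. Then

$$f(\theta x_k+(1-\theta)x_k')\le\theta f(x_k)+(1-\theta)f(x_k').$$

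The left-hand side is bounded, by Lemma 2 and (2.1). A $\tau$-convergent subsequence proves the claim.

*Step 2. If $(x^n,\xi^n)\in E$, $\|x^n-x\|\to0$ and $\xi^n\xrightarrow{\tau}\xi$, then $(x,\xi)\in E$.* For each $n$ choose $u^n_k\to x^n$ in norm with $f(u^n_k)\xrightarrow{\tau}\eta^n\le\xi^n$. The points $\eta^n$ lie in the $\tau$-closed set $\Lambda+\beta B_Y$, so they are bounded by (2.1).

Apply Lemma 1 once, to $D=\{u^n_k:n,k\in\mathbb N\}$, and then apply Lemma 3 for each $n$. We obtain $R$, independent of $n$, and points $z^n\in X_\partial$ with

$$\|z^n-x^n\|\le\frac1n,\qquad\|f(z^n)\|\le R,\qquad f_{\lambda_i}(z^n)\le\langle\xi^n,\lambda_i\rangle+\frac1n\quad(i\le n).$$

A subsequence of $f(z^n)$ $\tau$-converges to some $\eta$. Density of $(\lambda_i)$ in $K$ gives $\eta\le\xi$.

*Step 3. The set $E$ is $\sigma\times\tau$-closed.* This topology is the weak-∗ topology of $X\times Y=(X^*\times V)^*$. By the Krein–Šmulian theorem, it suffices to show that each $E_r=E\cap(X\times rB_Y)$ is closed.

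Let $(x,\xi)$ belong to the closure of $E_r$. For each $n$, the point $x$ lies in the weak closure of the convex set

$$\{x':(x',\xi')\in E_r\text{ for some }\xi'\text{ with }|\langle\xi'-\xi,\lambda_i\rangle|<1/n\text{ for all }i\le n\}.$$

By Mazur's theorem it lies in the norm closure. Hence there are $(x^n,\xi^n)\in E_r$ as in Step 2, and $(x,\xi)\in E_r$.

*Step 4.* Suppose $(x,\xi)\notin E$. By separation there are $\ell\in X^*$, $\lambda\in V$ and $\gamma\in\mathbb R$ such that

$$\ell(x)+\langle\xi,\lambda\rangle<\gamma\le\ell(x')+\langle f(x')+y,\lambda\rangle\qquad(x'\in X_\partial,\ y\in\Lambda).$$

Then $\lambda$ is non-negative on $\Lambda$, so $\lambda\in K$. The function $\gamma-\ell$ is a $\sigma$-continuous minorant of $f_\lambda$. Therefore $\operatorname{sc}^-f_\lambda(x)>\langle\xi,\lambda\rangle$, and (i) fails. ∎

## 4. Generalized solutions of convex problems and their scalarization

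We now apply Theorem 1 to the problem (1.1). No interior point of either cone is required, and $f$ need not be bounded below.

**Theorem 2.** *Assume (A) or (B), and let $f$ be convex Borel.*

*(a) Every element of $\operatorname{Inf}f$ is the $\tau$-limit of $f$ along a norm convergent sequence. Moreover,*

$$\operatorname{GenEff}f=\bigcup_{\xi\in\operatorname{Inf}f}\ \bigcap_{\lambda\in K}\{x\in X_\partial:\operatorname{sc}^-f_\lambda(x)\le\langle\xi,\lambda\rangle\}.\tag{4.1}$$

*(b) The weights $\lambda\in K^\sharp$ for which*

$$\operatorname{Argmin}\operatorname{sc}^-f_\lambda\cap\operatorname{GenEff}f\ne\emptyset\tag{4.2}$$

*are dense in $K$. In particular, generalized solutions exist.*

*(c) If $f$ is also $(\Lambda,\sigma\times\tau)$-lower semicontinuous, then $\operatorname{Eff}f=\operatorname{GenEff}f\neq\emptyset$.*

*Proof.* (a) The inclusion $\subset$ in (4.1) is immediate. Let $\xi\in\operatorname{Inf}f$. If $(x,\xi)$ satisfies condition (i) of Theorem 1, then the limit $\eta$ in (ii) equals $\xi$ by minimality. This proves (4.1). Such an $x$ exists: take a $\sigma$-cluster point of a net whose values converge to $\xi$.

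(b) Put $H(v)=\inf_{X_\partial}f_v\in[-\infty,\infty)$. This function is upper semicontinuous, superadditive and positively homogeneous. Let $A$ be the norm of any value of $f$. By Lemma 2,

$$-\beta\|k\|\le H(k)\le A\|k\|\qquad(k\in K).$$

Fix $\mu\in K^\sharp$ and $\varepsilon>0$. The function $A\|\cdot-\mu\|-H$ is finite, lower semicontinuous and bounded below on the complete space $\mu+K$. Ekeland's principle [2] gives $\lambda\in\mu+K\subset K^\sharp$ and $A'>0$ such that $\|\lambda-\mu\|\le\varepsilon$ and

$$H(\lambda+k)\le H(\lambda)+A'\|k\|\qquad(k\in K).$$

Decompose $v=k-k'$ as in Section 2, and put $A''=\kappa(A'+\beta)$. Superadditivity yields

$$H(\lambda+v)\le H(\lambda+k)-H(k')\le H(\lambda)+A''\|v\|.$$

Separate the hypograph of $H(\lambda+\cdot)-H(\lambda)$ from the open cone $\{(v,t):t>A''\|v\|\}$. This gives $\xi\in Y$ with

$$H(\lambda+v)\le H(\lambda)+\langle\xi,v\rangle\qquad(v\in V).$$

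Taking $v=\pm\lambda$, we find $\langle\xi,\lambda\rangle=H(\lambda)$. Hence $H\le\langle\xi,\cdot\rangle$ on $V$.

The projection of $E$ to $Y$ is convex and contains $f(X_\partial)$. It is $\tau$-closed, because $E$ is closed and $X_\partial$ is $\sigma$-compact. Since $H\le\langle\xi,\cdot\rangle$, no element of $V$ strictly separates $\xi$ from this projection. Thus $(x,\xi)\in E$ for some $x$.

Take $x_k\to x$ with $f(x_k)\xrightarrow{\tau}\eta\le\xi$. Then $\langle\eta,\lambda\rangle=H(\lambda)$, so $x$ minimizes $\operatorname{sc}^-f_\lambda$ and $\eta$ minimizes $\lambda$ on $\operatorname{cl}_\tau f(X_\partial)$. As $\lambda\in K^\sharp$, we have $\eta\in\operatorname{Inf}f$. This proves (4.2), and density follows from the density of $K^\sharp$ in $K$.

(c) This follows from (b) and Definition 2. ∎

Theorem 4 of [5] gives an inclusion for every weight in $K^\sharp$, whereas (4.2) asserts only a common point. Even this weaker conclusion can fail for an individual weight.

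*Example 1.* Let $X=\ell^2$, with unit vectors $\delta_j$, and let $Y=V=\mathbb R\times\ell^2$ with the natural order. Write $|a|=\sum a_j$ and $\rho(a)=\sum2^{-j}a_j$. On $X_\partial=\{a\ge0:|a|\le1\}$ define

$$f(a)=\big(1-|a|+\rho(a),\ (F_n(a))_{n\ge1}\big),\qquad F_n(a)=\Big(\sum_{j>n}a_j-\rho(a)\Big)^+.$$

For each $a$ only finitely many $F_n(a)$ are non-zero, and $f$ is convex Borel. For $\lambda=(1,(5^{-n})_n)\in K^\sharp$, dropping the positive parts gives

$$f_\lambda(a)\ge1-|a|+\tfrac34\rho(a)+\tfrac14\sum_j(1-5^{1-j})a_j\ge\tfrac14+\tfrac14\rho(a).$$

Also $f_\lambda(\delta_k)\to1/4$. Hence $\operatorname{Argmin}\operatorname{sc}^-f_\lambda=\{0\}$.

Suppose $a^k\xrightarrow{\sigma}0$ and $f(a^k)$ $\tau$-converges. Then $|a^k|$ tends to some $\alpha$, and $F_n(a^k)\to\alpha$ for every $n$. The limit belongs to $\ell^2$, so $\alpha=0$. Thus $L(f,0)=\{(1,0)\}$. Since $f(\delta_1)=(1/2,0)$, the point $0$ is not a generalized solution.

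## 5. The ill-posed convex problems and the role of order continuity

One construction will serve for two objective spaces. The first is $\mathbb R^2\times\ell^\infty\cong\ell^\infty$. The second is $\mathbb R^2\times\mathcal Q$, where $\mathcal Q$ is the space of continuous quadratic forms on $c_0(\mathbb N^2)$. It is normed by $\sup_{\|v\|\le1}|y(v)|$ and ordered by the non-negative forms. The factor $\mathbb R^2$ carries its natural order.

The space $\mathcal Q$ is the dual of the completed symmetric projective tensor square of $c_0$. This predual is separable, and its elements are the sums $\sum\pm v_i\otimes v_i$ with $\sum\|v_i\|^2<\infty$ (see [3]). The closed convex cone generated by the tensors $v\otimes v$ is therefore generating. It is pointed, because squares of finitely supported linear forms separate the tensors. So $\mathbb R^2\times\mathcal Q$ fits the setting of Section 2. On bounded subsets of $\mathcal Q$, $\tau$-convergence is pointwise convergence.

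**Proposition 1.** *The order intervals of $\mathcal Q$ are norm-compact.*

*Proof.* Let $w\ge0$ and $J_l=\{1,\dots,l\}^2$. Put

$$\varepsilon_l=\sup\{w(v):\|v\|\le1,\ v|_{J_l}=0\}.$$

Then $\varepsilon_l\to0$. Otherwise there would be vectors $v_i$ in the unit ball, with disjoint finite supports, such that $w(v_i)\ge\delta>0$. Averaging $w(\pm v_1\pm\dots\pm v_N)$ over the signs would give $\|w\|\ge N\delta$ for every $N$.

For $0\le y\le w$ and $\|v\|\le1$, the Cauchy–Schwarz inequality gives

$$|y(v)-y(v\mathbf 1_{J_l})|\le2\sqrt{\|w\|\varepsilon_l}+\varepsilon_l.$$

Thus the closed set $[0,w]$ is uniformly approximated by bounded finite-dimensional sets. ∎

**Theorem 3.** *Let $Y=\ell^\infty=(\ell^1)^*$ or $Y=\mathbb R^2\times\mathcal Q$. There are a bounded closed convex subset $X_\partial$ of a separable Hilbert space and a convex Borel $(\Lambda,\sigma\times\tau)$-lower semicontinuous mapping $f:X_\partial\to\Lambda$ such that $\operatorname{Inf}f=\{0\}$ and no minimizing sequence exists. In particular, $\operatorname{Eff}f=\operatorname{GenEff}f=\emptyset$.*

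*Proof.* *Step 1. The construction.* In $X=\ell^2(\mathbb N)\times\ell^2(\mathbb N^2)$ take

$$X_\partial=\Big\{x=(r,a):\ a_{nj}\ge0,\ \ \sum_ja_{nj}\le r_n\ \text{ for all }n,\ \ \sum_nr_n\le1\Big\}.$$

Put

$$\rho(x)=\sum_n\frac{r_n}{n},\qquad |a|=\sum_{n,j}a_{nj},\qquad h(x)=1-|a|+\rho(x).$$

The functional $\rho$ is $\sigma$-continuous and vanishes on $X_\partial$ only at $0$. The function $h$ is affine and Borel, with $h\ge\rho$ and $h>0$. For $v\in c_0(\mathbb N^2)$ let

$$q_x(v)=\frac{\langle a,v\rangle^2}{\rho(x)}\quad(x\ne0),\qquad q_0(v)=0.$$

Set $F(x)=(q_x(\mathbf 1_{J_l}))_l\in\ell^\infty$ in the first case, and $F(x)=q_x\in\mathcal Q$ in the second. In both cases

$$\rho(x)\,\|F(x)\|=|a|^2.\tag{5.1}$$

Define

$$f(x)=\Big(h(x),\ \frac{\rho(x)^2}{h(x)},\ F(x)\Big)\in\Lambda.$$

The function $s^2/t$, extended by zero at the origin, is convex on $\{t>0\}\cup\{(0,0)\}$. Hence $f$ is convex Borel.

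*Step 2. The infimum.* Let $x^{nj}$ have $r_n=a_{nj}=1$ and all other coordinates zero. Then $h(x^{nj})=\rho(x^{nj})=1/n$ and $q_{x^{nj}}(v)=nv_{nj}^2$. Therefore

$$f(x^{nj})\xrightarrow{\tau}(1/n,1/n,0)\qquad(j\to\infty).$$

So $0\in\operatorname{cl}_\tau f(X_\partial)\subset\Lambda$, and $\operatorname{Inf}f=\{0\}$.

*Step 3. There is no minimizing sequence.* By (5.1),

$$\rho(x_k)\to0\ \text{ and }\ \sup_k\|f(x_k)\|<\infty\quad\Longrightarrow\quad h(x_k)\to1.\tag{5.2}$$

If $f(x_k)\xrightarrow{\tau}0$, then $f(x_k)$ is bounded and $\rho(x_k)\le h(x_k)\to0$. This contradicts (5.2).

*Step 4. Lower semicontinuity.* We must show that $f(x)$, which belongs to $L(f,x)$, is minimal in $\operatorname{cl}_\tau L(f,x)$. For $x=0$, (5.2) gives

$$L(f,0)\subset(1,0,0)+\Lambda=f(0)+\Lambda,$$

which suffices.

Let $x\ne0$ and $x_k\xrightarrow{\sigma}x$. The corresponding arrays are bounded in $\ell^1$ and converge coordinatewise. Hence $q_{x_k}(v)\to q_x(v)$ for every $v\in c_0(\mathbb N^2)$, and

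$$L(f,x)\subset\{(s,t,F(x)):s,t>0,\ st=\rho(x)^2\}.$$

This hyperbola is $\tau$-closed, and no two distinct points of it are comparable. So $f(x)$ is minimal. ∎

*Remark 2.* Both cones are $\tau$-closed, pointed and Daniell, and $X_\partial$ is sequentially $\sigma$-compact. With the convention of Remark 1, these examples satisfy the hypotheses of [5, Theorem 1] but not its conclusion. Step 3 of the proof there represents a point of the $\tau$-closure as the limit of a sequence of values, which is impossible here. Also, every $\operatorname{sc}^-f_\lambda$ with $\lambda\in K^\sharp$ attains its minimum. Thus the inclusion of [5, Theorem 4] fails in these spaces for every weight.

By Proposition 1, the cone of $\mathbb R^2\times\mathcal Q$ is Daniell even for the norm topology. This property, which for dual lattices is order continuity, therefore does not suffice for general cones. We do not obtain a characterization for general cones.

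The next example shows that both requirements in Definition 3 are needed.

*Example 2.* Let $V=\mathbb R\times c_0(\mathbb N^2)$ and $Y=\mathbb R\times\ell^1(\mathbb N^2)$, so that (A) holds. Let $X_\partial$ be the unit ball of $\ell^2(\mathbb N^2)$. Using a Hamel basis, choose a linear projection $P$ of $\ell^2(\mathbb N^2)$ onto the finitely supported arrays. Writing $a=Px$, set

$$f(x)=\Big(\Big|1-\sum a_{nj}\Big|+\sum\frac{|a_{nj}|}{n},\ \ (n|a_{nj}|)_{n,j}\Big).$$

This mapping is positive and convex. Its values at the unit vectors are $(1/n,n\delta_{nj})$, so $\operatorname{Inf}f=\{0\}$. If the first component tends to zero along a sequence, the inequality

$$\Big(\sum|a_{nj}|\Big)^2\le\Big(\sum\frac{|a_{nj}|}{n}\Big)\Big(\sum n|a_{nj}|\Big)$$

forces the norm of the second component to infinity. Hence there is no minimizing sequence, and measurability cannot be omitted from Theorem 2. Convexity cannot be omitted either: consider any Borel mapping of $[0,1]$ onto the countable set $\{(1/n,n\delta_{nj})\}$.

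We conclude with the main result.

**Theorem 4.** *Let $V$ be a separable Banach lattice, and let $Y=V^*$ carry its natural order and the weak-∗ topology. For problems on non-empty bounded closed convex subsets of reflexive spaces, the following are equivalent:*

*(a) the norm of $Y$ is order continuous;*

*(b) conditions (i) and (ii) of Theorem 1 are equivalent for every convex Borel mapping into $Y$;*

*(c) every convex Borel problem with values in $Y$ has a generalized solution;*

*(d) every convex Borel $(\Lambda,\sigma\times\tau)$-lower semicontinuous problem with values in $\Lambda$ has an efficient solution.*

*Proof.* Theorem 1 gives (a)⇒(b).

Assume (b). Then $E$ is closed, since it is described by (i). It is convex by Step 1 of Theorem 1, which uses neither (A) nor (B). The proof of Theorem 2(b) needs only these two properties and Lemma 2, so (c) holds. Definition 2 gives (c)⇒(d).

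Suppose finally that (a) fails. By (F3) there are disjoint $y_j$ with $0\le y_j\le w$ and $\|y_j\|\ge\delta>0$. Their partial sums are dominated by $w$. Hence $Jv=(\langle y_j,v\rangle)_j$ defines a bounded positive operator $J:V\to\ell^1$. Let $T=J^*:\ell^\infty\to Y$.

For $b\ge0$ we have $Tb=\sup_n\sum_{j\le n}b_jy_j$. For arbitrary $b$, the elements $Tb^+$ and $Tb^-$ are therefore disjoint, and

$$|Tb|=T|b|\ge|b_j|y_j\qquad\text{for all }j.$$

Thus $T$ is a lattice embedding with $\|Tb\|\ge\delta\|b\|$. It follows that $J$ is surjective. Consequently, $T$ is a weak-∗ homeomorphism onto the $\tau$-closed subspace $(\ker J)^\perp$.

Such a map preserves closures, sequential limits and minimal elements. Let $f$ be the $\ell^\infty$-valued mapping of Theorem 3. Then $T\circ f$ is positive, convex Borel and $(\Lambda,\sigma\times\tau)$-lower semicontinuous, and it has no minimizing sequence. So (d) fails. ∎

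## References

1. F. Delbaen, K. Owari, Convex functions on dual Orlicz spaces, *Positivity* 23 (2019), 1051–1064.
2. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.
3. K. Floret, Natural norms on symmetric tensor products of normed spaces, *Note Mat.* 17 (1997), 153–188.
4. N. Gao, D. H. Leung, F. Xanthos, Duality for unbounded order convergence and applications, arXiv:1705.06143.
5. P. I. Kogut, R. Manzo, I. V. Nechay, Topological aspects in vector optimization problems. (The source paper. Authors and title are quoted from memory; numbering follows the supplied text.)
6. J. Komlós, A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.* 18 (1967), 217–229.
7. J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.
8. M. R. Mehdi, On convex functions, *J. London Math. Soc.* 39 (1964), 321–326.
9. P. Meyer-Nieberg, *Banach Lattices*, Springer, 1991.
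10. M. I. Ostrovskii, Weak∗ closures and derived sets for convex sets in dual Banach spaces, arXiv:2112.04670.
11. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, 1993.
12. M. Tantrawan, D. H. Leung, On closedness of convex sets in Banach lattices, arXiv:1808.06747.
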